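# A SHORT PROOF OF M-STATIONARITY FOR THE KKT REFORMULATION OF NONSMOOTH BILEVEL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dempe and Zemkoho derived M-stationarity conditions for local solutions of the KKT reformulation of a bilevel program with locally Lipschitz data and a convex lower level. They assume closed, locally bounded lower-level subdifferential maps and two qualification conditions, and their proof rests on a coderivative estimate for the subdifferential of the lower-level Lagrangian. We prove the theorem without this estimate and without any coderivative calculus. Once the lower-level subgradients are treated as variables, it follows from one application of the Fritz John rule, whose short proof is included. The argument needs no boundedness, and it uses the qualification conditions at only one choice of subgradients. One of these conditions cannot hold as originally printed, so we work with a weaker form that can. We also give short proofs of the coderivative estimate, under its original assumptions, and of the local relation between the bilevel program and its reformulation, under Slater's condition.

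**Key words.** nonsmooth bilevel optimization, KKT reformulation, M-stationarity, coderivative, implicit variables

**AMS subject classifications.** 90C26, 90C33, 90C46, 49J53

## 1. Introduction.

This paper concerns the optimistic bilevel program

$$
\min_{x,y}\{F(x,y)\mid x\in X,\ y\in S(x)\},\qquad S(x):=\arg\min_y\{f(x,y)\mid g(x,y)\le 0\},\tag{P}
$$

where $X:=\{x\in\mathbb R^n\mid G(x)\le 0\}$ and $y\in\mathbb R^m$. The functions $F$, $f$, $G=(G_1,\dots,G_k)$ and $g=(g_1,\dots,g_p)$ are locally Lipschitz continuous, and $f(x,\cdot)$ and $g_i(x,\cdot)$ are convex for each $x\in X$. We abbreviate

$$
z:=(x,y),\qquad T_0:=\partial_y f,\qquad T_i:=\partial_y g_i\quad(i=1,\dots,p),
$$

and we attach to every $u\in\mathbb R^p$ the constant $u_0:=1$. With

$$
\mathcal L(z,u):=\sum_{i=0}^p u_iT_i(z),\qquad C:=\{(a,b)\in\mathbb R^2\mid a\ge0,\ b\le0,\ ab=0\},
$$

the *KKT reformulation* of (P) reads

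$$
\min_{z,u}\{F(z)\mid G(x)\le0,\ \ 0\in\mathcal L(z,u),\ \ (u_i,g_i(z))\in C,\ i=1,\dots,p\}.\tag{1.1}
$$

For smooth data, M-stationarity conditions for problems of this kind go back to Ye and Ye [13] and Outrata [9], and the relation between (P) and (1.1) was clarified by Dempe and Dutta [4]. Dempe and Zemkoho [5] treated the nonsmooth case. To recall their main optimality theorem, fix a feasible point $(\bar z,\bar u)$ of (1.1) and split $\{1,\dots,p\}$ into

$$
\eta:=\{i\mid g_i(\bar z)<0\},\qquad \theta:=\{i\mid \bar u_i=g_i(\bar z)=0\},\qquad \nu:=\{i\mid \bar u_i>0\}.
$$

We call $t=(t^0,\dots,t^p)$ a *decomposition* if

$$
t^i\in T_i(\bar z)\quad(i=0,\dots,p),\qquad \sum_{i=0}^p\bar u_it^i=0.\tag{1.2}
$$

By feasibility, at least one decomposition exists. Given $t$ and a number $\kappa\ge0$, consider the following system in $(\alpha,\beta,\gamma)\in\mathbb R^k\times\mathbb R^p\times\mathbb R^m$, where $\partial$ and $D^*$ are the limiting subdifferential and coderivative:

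$$
0\in\kappa\,\partial F(\bar z)+\sum_{j=1}^k\alpha_j\big(\partial G_j(\bar x)\times\{0\}\big)+\partial\langle\beta,g\rangle(\bar z)+\sum_{i=0}^pD^*T_i(\bar z|t^i)(\bar u_i\gamma),\tag{1.3}
$$

$$
\alpha_j\ge0,\quad \alpha_jG_j(\bar x)=0\qquad(j=1,\dots,k),\tag{1.4}
$$

$$
\langle t^i,\gamma\rangle=0\quad(i\in\nu),\qquad \beta_i=0\quad(i\in\eta),\tag{1.5}
$$

$$
\big(\beta_i>0\ \text{ and }\ \langle t^i,\gamma\rangle>0\big)\quad\text{or}\quad\beta_i\langle t^i,\gamma\rangle=0\qquad(i\in\theta).\tag{1.6}
$$

For $\kappa=1$ these are the *M-stationarity conditions*. Two qualification conditions at $t$ are involved:

$$
\Big[v^i\in D^*T_i(\bar z|t^i)(0)\ \ (i=0,\dots,p),\quad\sum_{i=0}^pv^i=0\Big]\ \Longrightarrow\ v^0=\dots=v^p=0,\tag{QC}
$$

$$
\big[(\alpha,\beta,\gamma)\text{ solves (1.3)–(1.6) with }\kappa=0\big]\ \Longrightarrow\ (\alpha,\beta,\gamma)=0.\tag{CQ}
$$

**THEOREM 1.1** (M-stationarity for the KKT reformulation [5, Theorem 5.2]). *Suppose that $(\bar z,\bar u)$ solves (1.1) locally, that $T_0,\dots,T_p$ are closed and uniformly bounded around $\bar z$, and that (QC) and (CQ) hold at every decomposition. Then, for some decomposition, system (1.3)–(1.6) has a solution with $\kappa=1$.*

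The printed statement also carries two auxiliary scalars $\lambda$ and $r$, and its constraint qualification is stronger than (CQ). Remark 3.2 explains the difference and shows that the printed statement is covered as well.

The proof in [5] rewrites $0\in\mathcal L(z,u)$ by means of a distance function, applies a multiplier rule, and bounds the subdifferential of the distance function by $D^*\mathcal L$. Most of the work then goes into estimating $D^*\mathcal L$ [5, Proposition 3.2 and Theorem 3.3]. This takes a coderivative chain rule, an inverse image rule, and a rule for Cartesian products of set-valued maps. Chain and product rules under weaker assumptions were later obtained by Benko and Mehlitz [1, 2]. Suonperä and Valkonen [12] recently gave optimality conditions for nonsmooth bilevel problems in terms of the coderivative of the whole lower-level optimality map. We know of no proof of Theorem 1.1 that bypasses $D^*\mathcal L$.

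Our aim is to give one. We make $t^1,\dots,t^p$ variables of the problem. The sum $\sum u_it^i$ then becomes a bilinear function, and ordinary differentiation produces the terms $\bar u_i\gamma$ and $\langle t^i,\gamma\rangle$ in (1.3)–(1.6). Of the steps listed above, only the multiplier rule remains.

The device itself is known. Benko and Mehlitz [1] study in general what happens when implicit variables are made explicit, and De los Reyes [3] uses auxiliary variables for bilevel problems with total variation terms. The vectors $t^i$ also occur in [5], as intermediate variables of the chain rule. As stressed in [1], additional variables can create artificial local minimizers. This is harmless here, since we only need that no local minimizer is lost.

Section 2 collects the tools, and Section 3 proves a strengthened form of Theorem 1.1. These two sections contain the entire proof. Sections 4 and 5 reprove two companion results of [5], and Section 6 gives an example.

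## 2. Tools from variational analysis.

A vector $v$ belongs to the *regular normal cone* $\widehat N_\Xi(s)$ to a set $\Xi$ at $s\in\Xi$ if $\langle v,s'-s\rangle\le o(\|s'-s\|)$ for $s'\in\Xi$. The *limiting normal cone* $N_\Xi(s)$ consists of all limits of vectors $v_q\in\widehat N_\Xi(s_q)$ with $s_q\to s$ in $\Xi$. For a function $\varphi$ and a set-valued map $T$, one sets

$$
\partial\varphi(w):=\{v\mid(v,-1)\in N_{\operatorname{epi}\varphi}(w,\varphi(w))\},\qquad
D^*T(z|t)(\gamma):=\{v\mid(v,-\gamma)\in N_{\operatorname{gph}T}(z,t)\}.
$$

We use the following textbook facts, in which all functions are locally Lipschitz; see [11, Chapters 6 and 8–10].

**(a)** At a local minimizer, $0\in\partial\varphi(w)$. Moreover, $\partial(\varphi_1+\varphi_2)\subseteq\partial\varphi_1+\partial\varphi_2$, $\partial(c\varphi)=c\,\partial\varphi$ for $c\ge0$, and $\partial\varphi=\{\nabla\varphi\}$ if $\varphi$ is $\mathcal C^1$.

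**(b)** The graph of $\partial\varphi$ is closed. The set $\partial\varphi(w)$ is nonempty, and its elements are bounded in norm by any Lipschitz constant of $\varphi$ near $w$.

**(c)** The normal cone to a product of locally closed sets is the product of their normal cones. In particular, adding variables on which $\varphi$ does not depend appends zeros to its subgradients.

The set $C$ consists of two half-axes. Its regular normal cone is $\{0\}\times\mathbb R$ where $a>0$, it is $\mathbb R\times\{0\}$ where $b<0$, and it is $\mathbb R_-\times\mathbb R_+$ at the origin. Taking limits gives

$$
(\zeta,\beta)\in N_C(a,b)\iff
\begin{cases}
\zeta=0&\text{if }a>0,\\
\beta=0&\text{if }b<0,\\
\zeta<0<\beta\ \text{ or }\ \zeta\beta=0&\text{if }a=b=0.
\end{cases}\tag{2.1}
$$

The next lemma is the classical Fritz John rule in Mordukhovich's form [8]. We prove it by the quadratic penalty method of McShane [6]; see [7, Section 2.2] for a similar argument with Lipschitz data.

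**LEMMA 2.1** (Fritz John rule). *Let $\bar w$ be a local minimizer of $\varphi(w)$ subject to $\psi(w)\in\Xi$, where $\varphi$ and $\psi$ are locally Lipschitz and $\Xi$ is locally closed at $\psi(\bar w)$. Then there are $\kappa\ge0$ and $\mu\in N_\Xi(\psi(\bar w))$, not both zero, such that*

$$
0\in\partial\big(\kappa\varphi+\langle\mu,\psi\rangle\big)(\bar w).
$$

*Proof.* Choose a closed ball $B$ around $\bar w$ on which $\bar w$ is optimal and on which $\varphi$ and $\psi$ have a Lipschitz constant $\ell$. After intersecting $\Xi$ with a small closed ball around $\psi(\bar w)$, we may assume that $\Xi$ is compact. For $q\in\mathbb N$, let $(w_q,s_q)$ minimize

$$
\varphi(w)+\tfrac q2\|\psi(w)-s\|^2+\tfrac12\|w-\bar w\|^2\qquad\text{over }(w,s)\in B\times\Xi.
$$

The minimum is at most $\varphi(\bar w)$. Hence $\psi(w_q)-s_q\to0$, and each cluster point $\hat w$ of $(w_q)$ is feasible and satisfies $\varphi(\hat w)+\frac12\|\hat w-\bar w\|^2\le\varphi(\bar w)$. It follows that $w_q\to\bar w$ and $s_q\to\psi(\bar w)$.

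Put $\mu_q:=q(\psi(w_q)-s_q)$ and expand the penalty term around $(w_q,s_q)$. Minimality in $s$ gives $\langle\mu_q,s-s_q\rangle\le\frac q2\|s-s_q\|^2$ on $\Xi$, so $\mu_q\in\widehat N_\Xi(s_q)$. Minimality in $w$, together with $\|\psi(w)-\psi(w_q)\|\le\ell\|w-w_q\|$, shows that $w_q$ minimizes

$$
\varphi(w)+\langle\mu_q,\psi(w)\rangle+\tfrac{q\ell^2}2\|w-w_q\|^2+\tfrac12\|w-\bar w\|^2
$$

over $B$. For large $q$ the point $w_q$ is interior to $B$, and (a) yields $\bar w-w_q\in\partial(\varphi+\langle\mu_q,\psi\rangle)(w_q)$.

Let $\kappa_q:=1/\|(1,\mu_q)\|\le1$. Along a subsequence, $(\kappa_q,\kappa_q\mu_q)$ converges to a unit vector $(\kappa,\mu)$ with $\kappa\ge0$ and $\mu\in N_\Xi(\psi(\bar w))$. The functions $\kappa_q(\varphi+\langle\mu_q,\psi\rangle)$ and $\kappa\varphi+\langle\mu,\psi\rangle$ differ by a function whose Lipschitz constant $\varepsilon_q$ on $B$ tends to zero. By (a) and (b), the vector $\kappa_q(\bar w-w_q)$ therefore lies within distance $\varepsilon_q$ of $\partial(\kappa\varphi+\langle\mu,\psi\rangle)(w_q)$. Let $q\to\infty$ and use the closedness in (b). $\square$

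## 3. M-stationarity for the KKT reformulation.

**THEOREM 3.1** (M-stationarity at a prescribed decomposition). *Suppose that $(\bar z,\bar u)$ solves (1.1) locally. Let $t$ be any decomposition such that $\operatorname{gph}T_i$ is locally closed at $(\bar z,t^i)$ for $i=0,\dots,p$, and such that (QC) and (CQ) hold at $t$. Then, for this $t$, system (1.3)–(1.6) has a solution with $\kappa=1$.*

*Proof.* Consider the problem of minimizing $F(z)$ over $(z,u,\tau^1,\dots,\tau^p)$ subject to the constraints in the left column below, where $i=1,\dots,p$. The right column names their multipliers.

$$
\begin{array}{l|l}
G(x)\in\mathbb R^k_- & \alpha\\[2pt]
(u_i,g_i(z))\in C & (\zeta_i,\beta_i)\\[2pt]
(z,\tau^i)\in\operatorname{gph}T_i & (v^i,-\gamma^i)\\[2pt]
\big(z,-\sum_{i=1}^pu_i\tau^i\big)\in\operatorname{gph}T_0\quad & (v^0,-\gamma)
\end{array}
$$

If $(z,u,\tau)$ satisfies these constraints, then $(z,u)$ is feasible for (1.1). Hence $(\bar z,\bar u,t^1,\dots,t^p)$ is a local minimizer. By Lemma 2.1 and (c), there are $\kappa\ge0$ and multipliers in the respective normal cones, not all zero, such that $0$ is a subgradient at this point of

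$$
\kappa F(z)+\langle\alpha,G(x)\rangle+\langle\beta,g(z)\rangle
+\Big[\sum_{i=0}^p\langle v^i,z\rangle+\sum_{i=1}^p\big(\zeta_iu_i+\langle u_i\gamma-\gamma^i,\tau^i\rangle\big)\Big].
$$

The bracket is a polynomial, and the other terms depend only on $z$. By (a) and (c), the $\tau^i$-, $u_i$- and $z$-components give

$$
\gamma^i=\bar u_i\gamma,\qquad\zeta_i=-\langle t^i,\gamma\rangle\qquad(i=1,\dots,p),\tag{3.1}
$$

$$
0\in\kappa\,\partial F(\bar z)+\sum_{j=1}^k\alpha_j\big(\partial G_j(\bar x)\times\{0\}\big)+\partial\langle\beta,g\rangle(\bar z)+\sum_{i=0}^pv^i.\tag{3.2}
$$

By (3.1) and the definition of the coderivative, $v^i\in D^*T_i(\bar z|t^i)(\bar u_i\gamma)$ for $i=0,\dots,p$. Thus (3.2) implies (1.3). Normality of $\alpha$ is (1.4). By (2.1) and (3.1), normality of the pairs $(\zeta_i,\beta_i)$ is (1.5)–(1.6).

Suppose that $\kappa=0$. Then (CQ) gives $(\alpha,\beta,\gamma)=0$, so all $\gamma^i$ and $\zeta_i$ vanish by (3.1). Now (3.2) reads $\sum_{i=0}^p v^i=0$, and (QC) gives $v^0=\dots=v^p=0$. All multipliers are then zero, a contradiction. Hence $\kappa>0$, and $(\alpha,\beta,\gamma)/\kappa$ is the required solution. $\square$

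Theorem 1.1 follows by choosing any decomposition.

**REMARK 3.2** (the printed form of [5, Theorem 5.2]). Conditions (1.2)–(1.6) with $\kappa=1$ are conditions (1.8) and (5.1)–(5.4) of [5], and (QC) is condition (3.16) there. Two differences remain.

(i) The constraint qualification [5, (5.5)] adds a scalar $\lambda\ge\|\gamma\|$ to the premise of (CQ) and demands $(\alpha,\beta,\lambda)=0$. Taking $\lambda=\|\gamma\|$ shows that it implies (CQ). Read literally, however, it never holds, because $(\alpha,\beta,\gamma,\lambda)=(0,0,0,1)$ satisfies its premise. We take (CQ) to be what was intended, and our proof makes no use of this defect. Section 6 shows that (QC) and (CQ) can hold at a point of nondifferentiability.

(ii) The printed conclusion also asks for numbers $\lambda\ge0$ and $r>0$ with $\|\gamma\|\le\lambda$ and $\|(\alpha,\beta,\lambda)\|\le r$. Take $\lambda:=\|\gamma\|$ and $r:=1+\|(\alpha,\beta,\lambda)\|$.

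Theorem 3.1 thus contains both the printed and the corrected statement. The comments that follow the theorem in [5], on a formula for $r$ and on a variant under calmness, are not part of its statement and are not pursued here.

## 4. Relation to the bilevel program.

Let $\Lambda(z)$ be the set of all $u\in\mathbb R^p$ with $0\in\mathcal L(z,u)$ and $(u_i,g_i(z))\in C$ for $i=1,\dots,p$. *Slater's condition* holds at $x$ if there is $\hat y$ with $g_i(x,\hat y)<0$ for all $i$.

We need two facts from convex analysis, valid for $x\in X$. First, if $y\in S(x)$ and Slater's condition holds at $x$, then $\Lambda(x,y)\ne\emptyset$ [10, Theorems 28.2 and 28.3]. Second, the subdifferential is additive on finite convex functions [10, Theorem 23.8], so $u\in\Lambda(x,y)$ if and only if

$$
(u_i,g_i(x,y))\in C\ \text{ for all }i,\qquad f(x,y)\le f(x,y')+\langle u,g(x,y')\rangle\ \text{ for all }y'\in\mathbb R^m.\tag{4.1}
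$$

The following result is [5, Theorem 4.1] without the assumption that the lower-level functions are Lipschitz in $y$ uniformly in $x$. We keep the outline of the proofs in [4, 5]. The semicontinuity theorem [5, Theorem 3.1] is replaced by the classical bound on multipliers in terms of a Slater point.

**THEOREM 4.1** (local solutions of (P) and of (1.1)). *Let $\bar z$ be feasible for (P), and let Slater's condition hold at $\bar x$. Then $\bar z$ solves (P) locally if and only if $(\bar z,\bar u)$ solves (1.1) locally for every $\bar u\in\Lambda(\bar z)$.*

*Proof.* By (4.1), feasibility of $(z,u)$ for (1.1) implies feasibility of $z$ for (P). This proves the "only if" part.

For the converse, suppose that there are points $z_q=(x_q,y_q)\to\bar z$, feasible for (P), with $F(z_q)<F(\bar z)$. Let $\hat y$ be a Slater point at $\bar x$. There is $\delta>0$ such that $g_i(x_q,\hat y)\le-\delta$ for all $i$ and all large $q$. Hence we can choose $u_q\in\Lambda(z_q)$, and (4.1) with $y'=\hat y$ gives

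$$
\delta\|u_q\|_1\le f(x_q,\hat y)-f(z_q).
$$

So $(u_q)$ has a cluster point $\bar u$. Since (4.1) is preserved under limits, $\bar u\in\Lambda(\bar z)$. The feasible points $(z_q,u_q)$ show that $(\bar z,\bar u)$ does not solve (1.1) locally. $\square$

Consequently, at a local solution $\bar z$ of (P) with Slater's condition at $\bar x$, the M-stationarity conditions are solvable for every $\bar u\in\Lambda(\bar z)$ and every decomposition that meets the assumptions of Theorem 3.1; compare [5, Corollary 5.5].

## 5. The coderivative estimate.

The estimate of $D^*\mathcal L$ was not needed above, but it is of independent interest. The same device proves it without chain or product rules.

**THEOREM 5.1** (coderivative of $\mathcal L$ [5, Theorem 3.3]). *Let $T_0,\dots,T_p$ be closed and uniformly bounded around $\bar z$, let $\bar u\in\mathbb R^p$, and let $\bar b\in\mathcal L(\bar z,\bar u)$. Assume that (QC) holds at each element of*

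$$
\mathcal T:=\Big\{t\ \Big|\ t^i\in T_i(\bar z)\ (i=0,\dots,p),\ \ \sum_{i=0}^p\bar u_it^i=\bar b\Big\}.
$$

*Then, for every $\gamma\in\mathbb R^m$,*

$$
D^*\mathcal L((\bar z,\bar u)|\bar b)(\gamma)\subseteq\bigcup_{t\in\mathcal T}\Big[\sum_{i=0}^pD^*T_i(\bar z|t^i)(\bar u_i\gamma)\Big]\times\big\{(\langle t^1,\gamma\rangle,\dots,\langle t^p,\gamma\rangle)\big\}.
$$

*Proof.* Let $(z^*,u^*)$ belong to the left-hand side. There are regular normals $(z_q^*,u_q^*,-\gamma_q)\to(z^*,u^*,-\gamma)$ to $\operatorname{gph}\mathcal L$ at points $(z_q,u_q,b_q)\to(\bar z,\bar u,\bar b)$. Write $b_q=\sum_{i=0}^pu_{q,i}t_q^i$ with $t^i_q\in T_i(z_q)$. By boundedness and closedness, we may assume that $t_q\to t\in\mathcal T$.

Every regular normal to a set at a point is the gradient there of a $\mathcal C^1$ function that attains its maximum over the set at that point [11, Theorem 6.11]. Let $h_q$ be such a function for $(z_q^*,u_q^*,-\gamma_q)$. Then $(z_q,u_q,t_q)$ minimizes

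$$
-h_q\Big(z,u,\sum_{i=0}^pu_i\tau^i\Big)\quad\text{subject to}\quad(z,\tau^i)\in\operatorname{gph}T_i\quad(i=0,\dots,p).
$$

For large $q$, Lemma 2.1 provides $\kappa_q\ge0$ and $(v_q^i,-\gamma_q^i)\in N_{\operatorname{gph}T_i}(z_q,t_q^i)$, not all zero, such that

$$
\gamma_q^i=\kappa_qu_{q,i}\gamma_q\ \ (0\le i\le p),\qquad
\kappa_qz_q^*=\sum_{i=0}^pv_q^i,\qquad
\kappa_qu^*_{q,i}=\kappa_q\langle t_q^i,\gamma_q\rangle\ \ (1\le i\le p).
$$

By the first relation, $(\kappa_q,v_q^0,\dots,v_q^p)\ne0$. Scale the multipliers so that this vector has unit length, and pass to a subsequential limit $(\kappa,v^0,\dots,v^p)$. Limits of limiting normals are again limiting normals [11, Proposition 6.6], so

$$
v^i\in D^*T_i(\bar z|t^i)(\kappa\bar u_i\gamma),\qquad \kappa z^*=\sum_{i=0}^pv^i,\qquad \kappa u_i^*=\kappa\langle t^i,\gamma\rangle,
$$

with the same ranges of $i$. Condition (QC) rules out $\kappa=0$, and division by $\kappa$ completes the proof. $\square$

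## 6. An example.

We show that the assumptions of Theorem 3.1 can hold when those of Theorem 1.1 do not. Let $n=p=1$ and $m=2$, with no upper-level constraints, and set

$$
F:=x-2y_2,\qquad f:=\tfrac12(y_1-x)^2+\tfrac12(y_2-x)^2,\qquad g:=|y_1|+y_2.
$$

Slater's condition holds everywhere. The lower level projects $(x,x)$ onto the cone $\{y\mid y_2\le-|y_1|\}$, so its solution is $y_1=y_2=\min\{x,0\}$. Thus $F=|x|$ on the feasible set of (P), and $\bar z=0$ is optimal.

The maps $T_0(z)=\{(y_1-x,y_2-x)\}$ and $T_1(z)=\partial|\cdot|(y_1)\times\{1\}$ have closed graphs. We find $\Lambda(0)=\{0\}$ and $\theta=\{1\}$. The decompositions are $t^0=0$, $t^1=(s,1)$ with $s\in[-1,1]$. Horizontal vectors are limiting normals to the graph of $\partial|\cdot|$ at every point of its vertical segment, and therefore

$$
D^*T_0(0|0)(\gamma)=\{(-\gamma_1-\gamma_2,\gamma_1,\gamma_2)\},\qquad D^*T_1(0|t^1)(0)=\{0\}\times\mathbb R\times\{0\}.
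$$

In particular, (QC) holds for every $s$. Since $\partial(\beta g)(0)$ is a nonempty subset of $\{0\}\times\mathbb R\times\{\beta\}$, inclusion (1.3) is equivalent to

$$
\gamma_1+\gamma_2=\kappa,\qquad\beta+\gamma_2=2\kappa.
$$

For $\kappa=0$ this gives $\gamma=(\beta,-\beta)$ and $\beta\langle t^1,\gamma\rangle=(s-1)\beta^2$. If $s<1$, then (1.6) forces $\beta=0$, so (CQ) holds. If $s=1$, then every $\beta$ satisfies (1.6), so (CQ) fails.

Hence Theorem 1.1 does not apply, while Theorem 3.1 applies for each $s\in[-1,1)$. A solution with $\kappa=1$ is $\beta=0$, $\gamma=(-1,2)$.

## 7. Conclusion.

The system (1.3)–(1.6) comes directly from the Fritz John conditions of the problem in which the lower-level subgradients are variables. The only role of (QC) and (CQ) is to exclude a zero multiplier for the objective. It therefore suffices to assume these conditions, and local closedness of the graphs, at the single decomposition under consideration. Boundedness and quantification over all decompositions enter only when $D^*\mathcal L$ itself is estimated, because the decomposition then arises as a limit and cannot be chosen in advance.
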